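\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,tikz}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{reductionrule}{Rule}
\newtheorem{openproblem}{Open Problem}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\vars}{vars}
\DeclareMathOperator{\mset}{mid}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\Lang}[1]{\text{\normalfont\textsc{#1}}}

\title{One, Three Halves, or Infinity:\\
The Treewidth Cost of Encoding a QUBO on Fixed Hardware}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \Lang{maxsat} instance can be turned into a \Lang{qubo} of nearly the same
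primal treewidth. An Ising machine, however, offers only the couplers of its
hardware graph, so a further encoding is needed. We ask how much treewidth this
last step costs in the worst case. An encoding may use any auxiliary spins and
weights, but its ground states must project onto exactly those of the input.

We answer the question for every family of hardware graphs, up to an additive
constant. Treewidth $k$ stays $k$ if the family contains all graphs as minors.
It becomes $3k/2$ if the family has unbounded treewidth but excludes a minor, as
the square lattices do. For all other families, some inputs have no encoding.
The lower bounds need no complexity assumption. The upper bound comes from a
polynomial-time planarization that preserves branchwidth up to an additive
constant, using weights exponential in the width. For unweighted formulas the
answer changes. The cost of encoding \Lang{sat} into planar \Lang{sat} equals,
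up to an additive constant, an extremal function of the Ruzsa--Szemer\'edi
problem, and so lies between $3k/2+\omega(1)$ and $3k/2+O(\sqrt k)$.
\end{abstract}

\section{Introduction}

In \emph{quadratic unconstrained binary optimization} (\Lang{qubo}), the input
is a \emph{Hamiltonian}, that is, an integer polynomial of degree at most two
such as
\[
H=(x_1+x_2+x_3)(y_1+y_2+y_3)-2(x_1+x_2+x_3)-(y_1+y_2+y_3).
\]
Its variables, or \emph{spins}, range over $\{0,1\}$, and we look for a
minimizer, or \emph{ground state}. The \emph{primal graph} $G_H$ joins two spins
if their product has a nonzero weight, and $\tw(H)$ is the treewidth of this
graph. In the example, $G_H=K_{3,3}$ and $\tw(H)=3$.

Quantum annealers and other Ising machines are built to solve this problem.
Bannach, Grover, and Hecher~\cite{BGH} proposed to judge encodings for such
machines by their treewidth, and showed that going from \Lang{maxsat} to
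\Lang{qubo} adds only a constant to the primal treewidth. Their chain ends with
a Hamiltonian that may couple any two spins. Many chips have a fixed, sparse set
of couplers, and a planar chip cannot run even the example as it stands. Is the
treewidth still preserved when we continue the chain down to the chip?

We say that $H'$ \emph{encodes} $H$ if $\vars(H)\subseteq\vars(H')$ and the
ground states of $H$ are exactly the restrictions of the ground states of $H'$.
The encoding is \emph{exact} if $\min_y H'(x,y)=H(x)$ for all $x$. Minor
embeddings and crossover gadgets are encodings in this sense. A
\emph{hardware family} is any class $\G$ of finite graphs, and $H'$ is
\emph{native} to $\G$ if $G_{H'}$ is isomorphic to a subgraph of a member
of~$\G$. We study the \emph{overhead}
\[
\ov_\G(k)=\sup_{\tw(H)\le k}\ \min\{\,\tw(H')\mid H'\text{ encodes $H$ and is
native to }\G\,\},
\]
where $\min\emptyset=\infty$. Only the couplers that $H'$ uses count toward its
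treewidth, and neither its size nor its weights are restricted.

\subsection{Contribution I: A Trichotomy for Hardware Families}

Up to an additive constant, the overhead has only three possible behaviors.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\G$ be a hardware family.
\begin{enumerate}
\item If every graph is a minor of a member of $\G$, then
  $\ov_\G(k)=k\pm O(1)$.
\item If $\G$ has unbounded treewidth but excludes some minor, then
  $\ov_\G(k)=\frac32k\pm O(1)$.
\item If $\G$ has bounded treewidth, then $\ov_\G(k)=\infty$ for all large $k$.
\end{enumerate}
The constant in the lower bound of Item~2 depends on the excluded minor. The
other additive constants are absolute.
\end{theorem}

Chimera graphs and cubic lattices fall under Item~1. Square and hexagonal
lattices fall under Item~2, and they stay there if we wrap them around a torus
or add a bounded number of spins that are coupled to all others. The hard
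instances have $O(k^4)$ spins. Hence, in Item~2, even a bound of the form
$(\frac32-\varepsilon)k+O(\log|H|)$ is impossible. The lower bounds concern
encodings as defined above, and say nothing about reductions that preserve only
the optimal value.

The upper bound in Item~2 rests on the fact that the \emph{branchwidth} $\bw$
survives planarization.

\begin{theorem}\label{thm:planar}
Given a Hamiltonian $H$ and a branch decomposition of width $b\ge1$, one can
compute in polynomial time an exact encoding $H'$ with $O(b^3|H|)$ spins such
that $G_{H'}$ is planar, has maximum degree at most three, and
\[
\bw(H')\le b+O(1),\qquad \tw(H')\le\tfrac32b+O(1).
\]
The largest weight grows by a factor of at most $2^{O(b)}|H|^{O(1)}$.
\end{theorem}

The difficulty lies at the nodes of a decomposition where three subtrees need
the same $k$ bits. In the plane, almost every wire can serve only two of them.
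Sending all bits from one subtree to both others takes $2k$ wires. Instead, we
split the bits into two numbers $u$ and $v$ and let the three pairs of subtrees
share $u$, $v$, and $s=u+v$. Each subtree sees two of these numbers and can
recover all bits. None of them can test whether $s=u+v$, but each monomial of
the penalty $(u+v-s)^2$ is visible to one of them.

\subsection{Contribution II: Planar SAT and the Ruzsa--Szemer\'edi Problem}

The penalty above relies on large weights that cancel. We therefore ask the same
question for unweighted formulas. A \Lang{cnf} $\psi$ \emph{encodes} $\varphi$
if the models of $\varphi$ are exactly the restrictions of the models of $\psi$,
and it is \emph{planar} if its incidence graph is planar. Let
$\ov_{\mathrm{sat}}(k)$ be the least $w$ such that every \Lang{cnf} of primal
treewidth at most $k$ has a planar encoding of primal treewidth at most $w$.

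Let $\rho(k)$ be the least value of $m_1+m_2+m_3$ for which some tripartite
graph with parts of sizes $2^{m_1},2^{m_2},2^{m_3}$ has exactly $2^k$ triangles
and has every edge in exactly one triangle. Isolated vertices are allowed.
Estimating $\rho$ is a form of the Ruzsa--Szemer\'edi problem~\cite{RuzsaSz}.

\begin{theorem}\label{thm:sat}
We have $\ov_{\mathrm{sat}}(k)=\rho(k)\pm O(1)$. In particular,
$\ov_{\mathrm{sat}}(k)-\frac32k$ tends to infinity and is $O(\sqrt k)$. The
upper bound is attained by \Lang{3cnf}s of size $2^{O(k)}|\varphi|$.
\end{theorem}

\subsection{Related Work}

The standard route onto a chip is minor embedding~\cite{Choi}, where treewidth
has been used to rule out embeddings into a given chip~\cite{Klymko}. Markov and
Shi~\cite{MarkovShi} reduce the maximum degree of a graph to three while adding
at most one to its treewidth. The upper bound in Item~1 follows directly from
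their theorem.

Crossover gadgets for \Lang{sat} are due to Lichtenstein~\cite{Lichtenstein}.
Eppstein~\cite{Eppstein} showed that replacing crossings by vertices may have to
increase treewidth and branchwidth without bound, while cutwidth and carving
width can be preserved; see also van Geffen et al.~\cite{Geffen}. We use his
way of drawing along a thickened tree. Dudek, Due\~nas-Osorio, and
Vardi~\cite{Dudek} factor the copy tensors of a network of treewidth $k$ and
reach carving width about $4k/3$. Together, these results lead to planar
encodings of treewidth about $2k$. We know of no earlier bound with a smaller
factor, and of no earlier lower bound for encodings with a factor above one.

The quadratic penalty is the one by which Strassen~\cite{Strassen} degenerates
matrix multiplication to a diagonal tensor. Vrana and Christandl~\cite{Vrana}
extend this idea to distill entangled states. The relation between that tensor,
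three-party communication, and Ruzsa--Szemer\'edi graphs is discussed by Alman
and B{\l}asiok~\cite{Alman}. We apply these ideas to planarization and show that
no encoding does better.

Lower bounds on the width of encodings have been derived from two-party
communication~\cite{Briquel,MengelWallon}, and Lemma~\ref{lem:cut} is that
argument. By Theorem~\ref{thm:planar}, a planar encoding can keep every cut of a
branch decomposition at size $k+O(1)$, so our lower bound has to examine three
sides at once.

\subsection{Structure of this Article}

Section~\ref{sec:prelim} collects definitions and known facts.
Section~\ref{sec:upper} proves the upper bounds for Hamiltonians by a sequence
of rules. Section~\ref{sec:hard} constructs the hard instances, which we use for
hardware families in Section~\ref{sec:lower} and for planar formulas in
Section~\ref{sec:sat}. Section~\ref{sec:conclusion} lists open problems.

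\section{Preliminaries}\label{sec:prelim}

A \emph{cost sum} $F$ is a sum of \emph{terms}, each of which maps at most three
Boolean variables to $\mathbb Z\cup\{\infty\}$. Hamiltonians are cost sums with
finite values, and \Lang{3cnf}s are cost sums with values in $\{0,\infty\}$. We
write $|F|$ for the number of variables and terms. By adding zero terms, we may
assume that there are at least two terms and that every variable occurs in one.
The \emph{primal graph} of a cost sum or \Lang{cnf} joins variables that share a
term or clause, and $\tw$ always refers to this graph. The \emph{incidence
graph} of a \Lang{cnf} joins each clause to its variables. A \emph{solution} is
a ground state of a Hamiltonian or a model of a \Lang{cnf}.

\subsection{Decompositions}

A \emph{tree decomposition} of $G$ assigns a bag $\chi(t)\subseteq V(G)$ to each
node of a tree, so that every edge lies in a bag and the bags containing any
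given vertex form a nonempty subtree. Its width is the largest bag size minus
one, and $\tw(G)$ is the least possible width.

A \emph{branch decomposition} of $F$ is a tree whose leaves are the terms and
whose inner nodes have degree three. For a tree edge $e$, the set $\mset(e)$
consists of the variables that occur on both sides of $e$. The width is
$\max_e|\mset(e)|$, and $\bw(F)$ is the least possible width. The next fact is
the usual conversion: attach each term to a bag that contains it, split nodes of
high degree into copies, prune, and suppress nodes of degree two.

\begin{fact}[\cite{GMX}]\label{fact:branch}
A tree decomposition of width $k$ yields, in polynomial time, a branch
decomposition of width at most $k+1$ in which the three sets $\mset(e)$ at any
inner node contain at most $k+1$ distinct variables.
\end{fact}

\subsection{Minors and Tangles}

A \emph{model} of a minor assigns disjoint connected \emph{branch sets} to its
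vertices, with an edge between the branch sets of adjacent vertices. A graph is
\emph{subcubic} if its degrees are at most three. If a subcubic graph is a minor
of $G$, then one of its subdivisions is a subgraph of $G$.

\begin{fact}[\cite{GMV}]\label{fact:grid}
If $\G$ has unbounded treewidth, every planar graph is a minor of a member of
$\G$.
\end{fact}

\begin{fact}[\cite{MarkovShi}]\label{fact:ms}
Every graph $G$ arises by contracting disjoint subtrees in a subcubic graph of
treewidth at most $\tw(G)+1$.
\end{fact}

A \emph{separation} of $G$ is a pair $(A,B)$ with $A\cup B=V(G)$ and no edge
between $A\setminus B$ and $B\setminus A$. Its \emph{order} is $|A\cap B|$. A
\emph{tangle} of order $\theta$ is a set $\T$ of separations of order below
$\theta$ that contains $(A,B)$ or $(B,A)$ for every such separation, and in
which no three members satisfy $G[A_1]\cup G[A_2]\cup G[A_3]=G$. Let $r_\T(Z)$
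be the least order of an $(A,B)\in\T$ with $Z\subseteq A$, or $\theta$ if there
is none.

\begin{fact}[{\cite[Section 12]{GMX}}]\label{fact:matroid}
The function $r_\T$ is the rank function of a matroid on $V(G)$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{MSW}}]\label{fact:rooted}
For every $p$ there is a $K(p)$ with the following property. If $\T$ is a tangle
of order at least $K(p)$ in $G$ and $r_\T(Z)=|Z|=p$, then $G$ has a model of the
$p\times p$ grid in which each branch set of the first column contains a vertex
of $Z$.
\end{fact}

\section{From QUBO to the Hardware}\label{sec:upper}

We pass through an intermediate format. A \emph{network} is a plane multigraph
whose edges (\emph{wires}) are Boolean variables. Each vertex (\emph{gate}) has
at most six wires and a cost in $\mathbb Z\cup\{\infty\}$ that depends on their
values. The network \emph{represents} a cost sum $F$ if the variables of $F$ are
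among its wires and minimizing the total cost over the other wires gives $F$.

A \emph{strip} is a part of a network in which wires run in parallel through a
sequence of gates. Each gate ends at most three consecutive wires and starts at
most three in their place. The \emph{width} of the strip is the largest number
of wires that run side by side. Using the costs $0$ and $\infty$, a gate can
swap two neighboring wires, so we may ignore their order. A strip can thus be
read as a program on Boolean registers. It may create a register with a fixed or
free value, discard a register, overwrite up to three registers by functions of
their values, or charge a cost that depends on up to three registers. Each
instruction takes a number of gates linear in the width.

A \emph{layout} is a network drawn along a thickened plane drawing of a branch
decomposition. For each node $t$ and incident edge $e$, a strip runs from $t$ to
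the middle of $e$ and ends with one wire for each variable of $\mset(e)$. There
it is glued to the strip from the other end of $e$. At an inner node with edges
$e_1,e_2,e_3$ there are three \emph{bundles} of wires $B_{12},B_{13},B_{23}$,
and the strip along $e_i$ starts with the two bundles that have $i$ as an index.
The bundles do not cross, as Figure~\ref{fig:node} shows.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners,align=center,font=\small}]
\node[box] (a) at (0,1.9) {strip 1\\$M(u+v)^2$};
\node[box] (b) at (-2.8,0) {strip 2\\$M(s^2-2us)$};
\node[box] (c) at (2.8,0) {strip 3\\$-2Mvs$};
\draw[very thick] (a) -- node[above left] {$u$} (b);
\draw[very thick] (a) -- node[above right] {$v$} (c);
\draw[very thick] (b) -- node[below] {$s$} (c);
\end{tikzpicture}
\caption{The three bundles at an inner node, with the charges of
Rule~\ref{rule:inner}. The charges add up to $M(u+v-s)^2$.}
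\label{fig:node}
\end{figure}

\subsection{From QUBO to Layouts}

\begin{reductionrule}\label{rule:leaf}
At a leaf with term $f$ and edge $e$, the strip creates a free register for each
variable of $f$, charges $f$, and discards the registers outside $\mset(e)$.
Each variable of the input is identified with one of the wires created for it in
this way.
\end{reductionrule}

For a Hamiltonian $H$, let $M=1+\sum_f(\max f-\min f)$, where $f$ ranges over
its terms. At an inner node, write $S_i=\mset(e_i)$ and note that no variable
lies in exactly one of the three sets. Put $Z=S_1\cap S_2\cap S_3$ and
$m=\lceil|Z|/2\rceil$.

\begin{reductionrule}\label{rule:inner}
At an inner node, $B_{ij}$ has a wire for each variable of
$(S_i\cap S_j)\setminus Z$, which both strips pass on. In addition, $B_{12}$ and
$B_{13}$ carry $m$-bit numbers $u$ and $v$, and $B_{23}$ carries an $(m+1)$-bit
number $s$.
\begin{itemize}
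\item Strip 1 charges $M(u+v)^2$ and keeps the pair $(u,v)$.
\item Strip 2 charges $M(s^2-2us)$ and computes the pair $(u,(s-u)\bmod 2^m)$.
\item Strip 3 charges $-2Mvs$ and computes the pair $((s-v)\bmod 2^m,v)$.
\end{itemize}
Each strip uses the first $|Z|$ bits of its pair as the values of $Z$ and
discards the surplus registers.
\end{reductionrule}

\begin{lemma}\label{lem:layout}
For a branch decomposition of width $b$, Rules~\ref{rule:leaf}
and~\ref{rule:inner} give a layout that represents $H$. It has $O(b^3|H|)$
gates, strips of width at most $b+3$, and at most $\frac32(b+2)$ wires at each
inner node.
\end{lemma}

\begin{proof}
Each charge is a quadratic polynomial in the bits that the strip holds, so it
takes $O(b^2)$ instructions and no extra register. Subtraction overwrites $s$
bit by bit and needs one register for the borrow. Strip $i$ starts with at most
$|S_i|-|Z|+2m+1\le b+2$ wires. Every wire at the node enters two strips, which
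gives the last bound.

Fix an assignment $x$ of $H$. Give all copies of a variable its value in $x$,
choose $u$ and $v$ accordingly, and set $s=u+v$ at every inner node. This
extension costs $H(x)$.

Conversely, consider any extension of finite cost. Its cost is the sum of the
terms, each evaluated on the copies at its leaf, plus $M(u+v-s)^2$ for every
inner node. If one of the squares is nonzero, the cost is at least
$M+\sum_f\min f>H(x)$. Otherwise, the three strips at each inner node agree on
all common variables. The edges $e$ with a given variable in $\mset(e)$ connect
all leaves at which it occurs. So all its copies agree, and the cost is $H(x)$.
\end{proof}

\subsection{From Layouts to Planar QUBO}

For each $d\le6$, fix a circuit of \Lang{nand} gates and binary fan-out nodes
that computes the $2^d$ indicator functions of the points of $\{0,1\}^d$. It can
be drawn without crossings in a disc with the inputs on the boundary, since a
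crossing can be replaced by a planar \Lang{nand} circuit~\cite{McColl}. We give
one variable to each input and fan-out node, and three private variables $p,q,r$
to each \Lang{nand} gate. An input lies on one connection of the circuit, a
fan-out node on three, and a private variable on at most one.

\begin{reductionrule}\label{rule:gadget}
Replace each gate of the network, with cost function $c$, by a copy of this
circuit whose inputs are the wires of the gate.
\begin{itemize}
\item To obtain a Hamiltonian, first replace $\infty$ by a number above $2R$,
  where $R$ sums the largest finite absolute cost of every gate. Give each
  connection the penalty $(p-q)^2$ and each \Lang{nand} gate Rosenberg's
  penalty~\cite{Rosenberg} $pq+(3-2p-2q)(1-r)$. Multiply the penalties by
  $1+2\sum_\tau|c(\tau)|$, and add $c(\tau)$ times the indicator of $\tau$ for
  each point $\tau$.
\item To obtain a \Lang{3cnf} when all costs are $0$ or $\infty$, write
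  $p\leftrightarrow q$ for each connection and
  $(p\vee r)\wedge(q\vee r)\wedge(\neg p\vee\neg q\vee\neg r)$ for each
  \Lang{nand} gate. Negate the indicator of each $\tau$ with $c(\tau)=\infty$ in
  a unit clause.
\end{itemize}
\end{reductionrule}

\begin{lemma}\label{lem:gadget}
Let a layout represent $F$, with strips of width at most $a$ and at most $j$
wires at each inner node. If $F$ is a Hamiltonian, Rule~\ref{rule:gadget} gives
an exact encoding with a planar subcubic primal graph. If $F$ is a \Lang{3cnf}
and all costs are $0$ or $\infty$, it gives a planar \Lang{3cnf} that encodes
$F$. The output has $O(1)$ variables per gate, branchwidth at most $a+O(1)$, and
treewidth at most $\max(a,j)+O(1)$.
\end{lemma}

\begin{proof}
If $F$ is a Hamiltonian, each of its assignments has an extension of cost at
most $R$. An extension that uses a replaced entry costs more than $R$, so the
replacement changes no minimum. For fixed inputs $\tau$, the correct evaluation
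of a circuit costs $c(\tau)$, and any other assignment incurs a penalty and
costs more. Correctness of the \Lang{3cnf} is immediate.

In the Hamiltonian, a \Lang{nand} gate is a triangle with at most one further
edge at each corner, and a wire has one neighbor in each of two discs. The
primal graph is therefore planar and subcubic. In the formula, we draw the
ternary clause inside the triangle and the binary clauses along the edges.

Subdivide the branch decomposition so that the gates of each strip have their
own nodes, in order. The bag of a gate holds its circuit and the wires that run
directly before or after it. The bag of an inner node holds its bundles. Each
wire occurs exactly on the path between its two gates, so this is a tree
decomposition of the claimed width. For the branchwidth, attach the $O(1)$ terms
of each circuit as a subtree at the node of its gate. An edge of such a subtree
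has a middle set of size $O(1)$, and every other edge is crossed by at most $a$
wires.
\end{proof}

Lemmas~\ref{lem:layout} and~\ref{lem:gadget} prove Theorem~\ref{thm:planar}. The
bound on the weights holds because every finite gate cost is at most $2^{O(b)}M$
in absolute value, apart from the constant term of $H$. Smaller weights affect
only the lower-order term.

\begin{corollary}\label{cor:weights}
For $b\ge2$, Theorem~\ref{thm:planar} also holds with a weight growth of
$|H|^{O(1)}$ if the two additive constants are replaced by $O(b/\log b)$.
\end{corollary}

\begin{proof}
Split $Z$ into groups of $2\lceil\log_2b\rceil$ variables, padding the last one,
and give each group its own numbers $u,v,s$ in Rule~\ref{rule:inner}. Each group
adds $O(1)$ wires, the padding adds $O(\log b)$, and the charges have
coefficients of size $O(b^2M)$.
\end{proof}

\subsection{From Subcubic QUBO to Native QUBO}

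\begin{lemma}\label{lem:native}
The upper bounds in Items~1 and~2 of Theorem~\ref{thm:main} hold, even for exact
encodings.
\end{lemma}

\begin{proof}
Let $\tw(H)\le k$. We first find an exact subcubic encoding $H'$ whose primal
graph is a minor of a member of $\G$. For Item~2, Fact~\ref{fact:branch},
Theorem~\ref{thm:planar}, and Fact~\ref{fact:grid} give one of treewidth at most
$\frac32k+O(1)$. For Item~1, apply Fact~\ref{fact:ms} to $G_H$ and treat the
vertices of each subtree as copies of one spin. Tie them together by large
multiples of $(p-q)^2$, and put each quadratic term on an edge between the
corresponding subtrees. The treewidth is at most $k+1$.

Now a subdivision of $G_{H'}$ is a subgraph of a member of $\G$. If the edge of
a term $wxx'$ becomes a path $x=y_0,y_1,\dots,y_r,x'$, replace the term by
$wy_rx'+|w|\sum_{i=1}^r(y_{i-1}-y_i)^2$. The minimum over the new spins is
$wxx'$, and the treewidth is at most $\max(\tw(H'),2)$.
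\end{proof}

\section{Intermezzo: An Instance That Must Branch}\label{sec:hard}

We construct an instance for which every narrow tree decomposition of every
encoding has a bag with three substantial sides. Let $k\ge3$ and $N=200k$. Fix a
list of $N$ vectors in $\mathbb F_2^k$ such that every subspace of codimension
one contains fewer than $2N/3$ of them, and every subspace of codimension two
fewer than $N/3$. This is a small-bias condition~\cite{Naor}, and a random list
satisfies it with positive probability: there are at most $2\cdot4^k$ such
subspaces, and each fails with probability at most $e^{-N/72}$ by Hoeffding's
inequality.

\paragraph{The instance.}
Take three sequences of $(12k+1)k$ \emph{hidden bits}, called \emph{legs}. They
share their first $k$ bits, and their remaining \emph{private} parts are
disjoint. A \emph{window} consists of $k$ consecutive bits of a leg. Consecutive
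windows of a leg are \emph{neighbors}, which makes the set of windows a tree.
Divide the private part of each leg into $12k$ disjoint windows, called
\emph{blocks}.

For each window $W=(w_1,\dots,w_k)$ and each vector $a$ in the list, add fresh
variables $p_0,\dots,p_k$ with the constraints
\[
p_0=0,\qquad p_j=p_{j-1}\oplus a_jw_j\quad(1\le j\le k).
\]
We call $p_k$ a \emph{probe} of $W$. Let $\varphi_k$ be the \Lang{3cnf} of these
constraints. Let $H_k$ be the sum of all $p_0$ and all
$(p_{j-1}+a_jw_j+p_j-2\alpha)^2$, with a fresh spin $\alpha$ in each square.

Both instances have $O(k^4)$ variables and treewidth at most $k+1$. Indeed, use
the windows as bags, attach a path of bags $W\cup\{p_{j-1},p_j\}$ for each
probe, and attach a bag of size four for each $\alpha$. Every vector $\sigma$ of
hidden bits extends to a solution, and in every solution each probe equals a
fixed linear form of $\sigma$.

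\paragraph{Notation.}
Fix a Hamiltonian or \Lang{cnf} whose solutions restrict to exactly those of
$H_k$, or to exactly those of $\varphi_k$. Let $G$ be its primal graph and
$V=V(G)$. For each $\sigma$, fix a solution $g_\sigma$ with hidden bits
$\sigma$.

We identify a window with the $k$-dimensional space of linear forms in its bits.
For $A\subseteq V$, let $\spn A$ be the span of the forms of the probes in $A$.
By the choice of the list:
\begin{equation}\label{eq:span}
\begin{aligned}
&\text{if $A$ contains at least $N/3$ probes of $W$, then }
  \dim(\spn A\cap W)\ge k-1;\\
&\text{if $A$ contains at least $2N/3$ probes of $W$, then } W\subseteq\spn A.
\end{aligned}
\end{equation}
For $X\subseteq V$, let $D(X)$ be the space of linear forms $\lambda$ for which
$\lambda(\sigma)$ is a function of $g_\sigma|_X$. It grows with $X$, and
$\dim D(X)\le|X|$.

\begin{lemma}\label{lem:cut}
Every separation $(A,B)$ of $G$ satisfies $\spn A\cap\spn B\subseteq D(A\cap B)$.
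\end{lemma}

\begin{proof}
Suppose that $g_\sigma$ and $g_{\sigma'}$ agree on $A\cap B$. Every term or
clause lies within $A$ or within $B$. Hence the assignment that follows
$g_\sigma$ on $A$ and $g_{\sigma'}$ on $B$ is a solution. (For a Hamiltonian,
its value and that of the opposite mixture add up to twice the minimum.) Its
hidden vector agrees with $\sigma$ on $\spn A$ and with $\sigma'$ on $\spn B$,
so $\sigma$ and $\sigma'$ agree on the intersection.
\end{proof}

We say that $X$ \emph{cuts} a window $W$ if $\dim(D(X)\cap W)\ge k-2$. A
component of $G-X$ \emph{owns} $W$ if it contains more than $2N/3$ of its
probes.

\begin{lemma}\label{lem:owner}
If $X$ cuts no member of a nonempty connected set of windows, then one component
of $G-X$ owns all of them.
\end{lemma}

\begin{proof}
Suppose that $W$ has no owner. Then the components of $G-X$ and the single
vertices of $X$ can be divided into two groups with at least $N/3$ probes of $W$
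each. (Take one item with at least $N/3$ probes if there is one, and collect
items greedily otherwise.) Adding $X$ to both groups gives a separation with
separator $X$. By~\eqref{eq:span} and Lemma~\ref{lem:cut}, $X$ cuts $W$.

If neighbors $W,W'$ have different owners $C,C'$, the separation
$(C\cup X,V\setminus C)$ shows that $W\cap W'\subseteq D(X)$. This space has
dimension $k-1$, so again $X$ cuts $W$.
\end{proof}

Let $\sigma$ be uniformly random, and let $I(W;X)$ be the mutual information, in
bits, between $\sigma|_W$ and $g_\sigma|_X$. A block $W$ is \emph{intact} for
$X$ if $I(W;X)<1$.

\begin{lemma}\label{lem:intact}
All but at most $|X|$ blocks are intact for $X$. If $W$ is intact, then it has
an owner in $G-X$, and $\dim(D(X\cup S)\cap W)\le|S|$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
The blocks are independent, so the sum of $I(W;X)$ over all blocks is at most
the entropy of $g_\sigma|_X$, which is at most $|X|$. A basis of
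$D(X\cup S)\cap W$ gives independent uniform bits that are determined both by
$\sigma|_W$ and by $g_\sigma|_{X\cup S}$. Their number is at most
$I(W;X\cup S)\le I(W;X)+|S|<|S|+1$. Taking $S=\emptyset$ shows that $X$ does not
cut $W$, so Lemma~\ref{lem:owner} provides an owner.
\end{proof}

\begin{lemma}\label{lem:tripod}
We have $\tw(G)\ge k-3$. If $\tw(G)\le2k-6$, then there are a set $X$ with
$|X|\le\tw(G)+1$ and distinct components $C_1,C_2,C_3$ of $G-X$ such that each
$C_i$ owns a block $W_i$ that is intact for $X$.
\end{lemma}

\begin{proof}
Take an optimal tree decomposition $(T,\chi)$. A \emph{branch} at a node $t$ is
a component of $T-t$. Its \emph{content} is the union of its bags minus
$\chi(t)$. Each component of $G-\chi(t)$ lies in the content of one branch. Call
a branch \emph{$i$-heavy} if its content has more than half of all probes of the
blocks of leg $i$.

The two branches that face each other across a tree edge have disjoint contents.
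Walking into $i$-heavy branches therefore ends at a node $t_i$ that has none.
Every $i$-heavy branch contains $t_i$, as otherwise its content would lie in the
content of a branch at $t_i$.

If $t$ has no $i$-heavy branch, then no component of $G-\chi(t)$ owns all blocks
of leg $i$. By Lemma~\ref{lem:owner}, $\chi(t)$ then cuts a window within the
private part of leg $i$. For $t=t_1$ this gives $|\chi(t_1)|\ge k-2$, which is
the first claim.

Now let $t$ be the node that lies on all three paths between $t_1,t_2,t_3$, and
let $X=\chi(t)$, so that $|X|\le2k-5$. No branch at $t$ contains both $t_i$ and
$t_j$ for $i\ne j$, so none is heavy for two legs. Suppose that $t$ has no
$2$-heavy branch. Then $X$ cuts a window within the private part of leg~2. No
component owns all windows of legs~1 and~3, since its branch would be heavy for
both, so $X$ also cuts one of those. The two windows share no bit. Thus
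$|X|\ge\dim D(X)\ge2k-4$, a contradiction.

By symmetry, $t$ has an $i$-heavy branch for each $i$, and these branches are
distinct. At most a sixth of the blocks of leg $i$ are not intact. If the
$i$-heavy branch contained the owner of no intact block of leg $i$, its share of
the probes would be at most $\frac16+\frac56\cdot\frac13<\frac12$. So it
contains such an owner, which we take as $C_i$.
\end{proof}

\section{Lower Bounds via Graph Minors}\label{sec:lower}

If the set $X$ of Lemma~\ref{lem:tripod} is much smaller than $3k/2$, many of
its vertices must serve all three components. We show that this creates a large
clique minor, for the same reason that every graph can be drawn without
crossings in a book with three pages.

\begin{lemma}\label{lem:book}
For every $h\ge2$ there is a $z(h)$ with the following property. Let
$G_1,G_2,G_3$ be subgraphs of a graph, any two of which share exactly the
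vertices of a set $Z$ with $|Z|\ge z(h)$. Suppose that each vertex of $Z$ has
degree one in each $G_i$, and that every separation $(A,B)$ of each $G_i$
satisfies
\begin{equation}\label{eq:linked}
\min(|A\cap Z|,|B\cap Z|)\le2|A\cap B|+1.
\end{equation}
Then the graph has a $K_h$ minor.
\end{lemma}

\begin{proof}
The \emph{$n$-book} consists of three $n\times n$ grids with their first columns
identified. We first show that a large book has a $K_h$ minor, and then find a
large book.

The rows of the book are $n$ copies of a tree $Y$ with three arms, and
consecutive copies are joined by a matching. Place $h$ tokens on the first $h$
vertices of one arm of $Y$. A move slides a token to a free neighboring vertex.
Any two tokens can be made adjacent: unload the first arm, sending these two to
the second arm and all others to the third. The moves can then be undone. Doing
this for all pairs takes a number of moves that depends only on $h$. Let $n$
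exceed both this number and $h$. In the $j$-th copy of $Y$, give each token the
vertices that it occupies just before and just after move $j$. The resulting
sets are connected, disjoint, and pairwise adjacent, so they form a model of
$K_h$.

Let $p=n^4$, $\theta=\max(K(p),4p+3)$, and $z(h)=6\theta$. Let $\T_i$ consist of
the separations $(A,B)$ of $G_i$ of order below $\theta$ with
$|A\cap Z|\le2|A\cap B|+1$. Three such sets $A$ cover at most $6\theta-3$
vertices of $Z$. Together with~\eqref{eq:linked}, this shows that $\T_i$ is a
tangle of order $\theta$. By its definition, for $q\le\theta$, any $2q+1$
vertices of $Z$ have rank at least $q$. By Fact~\ref{fact:matroid}, they include
an independent set of size $q$. Apply this successively to $\T_1,\T_2,\T_3$ with
$q=4p+3$, $2p+1$, and $p$. We obtain $p$ vertices of $Z$ that are independent in
all three matroids.

Fact~\ref{fact:rooted} gives a model of the $p\times p$ grid in each $G_i$, with
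one of these vertices in each branch set of the first column. By two
applications of the Erd\H{o}s--Szekeres theorem, some $n$ of them, the
\emph{roots}, appear in the same order in all three columns, up to reversal.
Delete all other vertices of $Z$ from the models. This does no harm: a vertex of
degree one cannot be a whole branch set of a grid, so it is a leaf of its branch
set and has no edge to another one. The three models now meet only in the roots.
Contract the rows without a root into neighboring rows, delete the surplus
columns, and unite the branch sets that share a root. The result is a model of
the $n$-book.
\end{proof}

\begin{lemma}\label{lem:lower}
If the graph $G$ of Section~\ref{sec:hard} has no $K_h$ minor, then
$\tw(G)\ge\frac32k-\frac12z(h)-4$.
\end{lemma}

\begin{proof}
We may assume that $\tw(G)\le2k-6$. Take $X$, $C_i$, and $W_i$ from
Lemma~\ref{lem:tripod}. By~\eqref{eq:span}, $C_i$ contains a set $U_i$ of $k$
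probes whose forms are a basis of $W_i$.

\emph{There are $k-2$ disjoint paths from $U_i$ to $X$.} Otherwise, by Menger's
theorem, a set $S$ of at most $k-3$ vertices meets all such paths. It cuts no
window, so one component $C$ of $G-S$ owns every window. For $j\ne i$, both $C$
and $C_j$ contain most probes of $W_j$, so they intersect. Every path from $U_i$
to $C_j$ meets $X$, and hence $C\cap U_i=\emptyset$. Lemma~\ref{lem:cut},
applied to $(V\setminus C,C\cup S)$, now gives $W_i\subseteq D(S)$. This
contradicts $|S|<k$.

Stop each path at its first vertex in $X$, so that its other vertices lie in
$C_i$. Let $Z$ be the set of vertices of $X$ at which a path ends for every
$i\in\{1,2,3\}$. Counting ends gives
\begin{equation}\label{eq:count}
|Z|\ge3(k-2)-2|X|.
\end{equation}
Let $G_i$ be $G[C_i]$ together with its paths that end in $Z$. Any two of these
graphs share exactly $Z$, and each vertex of $Z$ has degree one in each of them.

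\emph{Each $G_i$ satisfies~\eqref{eq:linked}.} Let $(A,B)$ be a separation of
$G_i$ and $S=A\cap B$. Since $C_i$ owns $W_i$, one side, say $B$, contains at
least $N/3$ probes of $W_i$. The pair $(A\cup X,\,B\cup(V\setminus C_i))$ is a
separation of $G$ with separator $X\cup S$. The span of its second side meets
$W_i$ in codimension at most one, and its first side contains $|A\cap U_i|$
linearly independent probes of $W_i$. Lemmas~\ref{lem:cut} and~\ref{lem:intact}
give
\[
|A\cap U_i|-1\le\dim(D(X\cup S)\cap W_i)\le|S|.
\]
Each path with an end in $A\cap Z$ either meets $S$ or has its other end in
$A\cap U_i$. Hence $|A\cap Z|\le2|S|+1$.

Lemma~\ref{lem:book} now implies $|Z|<z(h)$, and the claim follows
from~\eqref{eq:count} and $|X|\le\tw(G)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Lemma~\ref{lem:native}. For the lower bounds, consider
$H_{k-1}$, which has treewidth at most $k$. By Lemma~\ref{lem:tripod}, all its
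encodings have treewidth at least $k-4$. This completes Item~1 and proves
Item~3. If $\G$ excludes a minor, then there is an $h$ such that no native
Hamiltonian has a $K_h$ minor, and Lemma~\ref{lem:lower} completes Item~2.
\end{proof}

\section{Planar SAT via Unique Triangles}\label{sec:sat}

We prove Theorem~\ref{thm:sat} in three lemmas. The first restates classical
bounds in our notation.

\begin{lemma}\label{lem:rho}
We have $\rho(k)\le2k$ and $\rho(k+1)\le\rho(k)+3$. The difference
$\rho(k)-\frac32k$ tends to infinity and is $O(\sqrt k)$.
\end{lemma}

\begin{proof}
For the first bound, take $2^k$ triangles that share one vertex. For the second,
take two disjoint copies of an optimal graph.

Since the triangles are edge-disjoint, $m_i+m_j\ge k$ for $i\ne j$. If
$\rho(k)\le\frac32k+c$, it follows that each $m_i$ is at most $k/2+c$. The graph
then has $n\le3\cdot2^{k/2+c}$ vertices and $2^k$ triangles. Ruzsa and
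Szemer\'edi~\cite{RuzsaSz} proved that a graph with every edge in exactly one
triangle has $o(n^2)$ edges. So for fixed $c$ this happens for only finitely
many $k$.

For the last bound we use their construction. Behrend~\cite{Behrend} gives a set
$Q\subseteq\{1,\dots,n\}$ of size $n/2^{O(\sqrt{\log n})}$ without three-term
progressions. The triangles $(x,x+q,x+2q)$ with $1\le x\le n$ and $q\in Q$ are
edge-disjoint, and their union has no other triangle. Some $n$ with
$\log_2n=k/2+O(\sqrt k)$ gives at least $2^k$ of them, and we delete the
surplus.
\end{proof}

\paragraph{From triangles to encodings.}
Let $\varphi$ be a \Lang{3cnf} of treewidth at most $k$, with the branch
decomposition of Fact~\ref{fact:branch}. Take a graph $\Gamma$ that attains
$\rho(k+1)$, and label its triangles bijectively by $\{0,1\}^{k+1}$. We use the
following rule in place of Rule~\ref{rule:inner}.

\begin{reductionrule}\label{rule:triangle}
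At an inner node, assign distinct positions of the label to the variables of
$S_1\cup S_2\cup S_3$. The three bundles carry one vertex from each part of
$\Gamma$. Strip $i$ requires its two vertices to be adjacent, replaces them by
the label of the triangle on that edge, and keeps the positions of $S_i$.
\end{reductionrule}

\begin{lemma}\label{lem:satupper}
Every \Lang{cnf} $\varphi$ of treewidth at most $k$ is encoded by a planar
\Lang{3cnf} of size $2^{O(k)}|\varphi|$ and treewidth at most $\rho(k)+O(1)$.
\end{lemma}

\begin{proof}
Splitting each long clause into the usual chain of ternary clauses is an
encoding. It adds at most two to the treewidth, since we can attach a path of
bags that each hold the clause's variables and two consecutive new ones. By
Lemma~\ref{lem:rho}, we may thus assume that $\varphi$ is a \Lang{3cnf}.

Apply Rules~\ref{rule:leaf} and~\ref{rule:triangle}. The strips at an inner node
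have finite cost exactly if the bundles carry a triangle and the strips are
evaluated correctly. All three then output its label, and every label is
possible. As in Lemma~\ref{lem:layout}, the layout represents $\varphi$.

It remains to implement a strip that starts with $q$ wires, where
$k+1\le q\le\rho(k+1)$. With one extra register, it can test bit by bit whether
given positions match a given pattern. It can therefore forbid any string. It
can also exchange two strings that differ in one position, by testing the other
positions and flipping that one. These exchanges generate all permutations of
$\{0,1\}^q$, and $2^{O(q)}$ of them suffice. The map that sends an edge between
the two parts to its label, padded with zeros, is injective and so extends to a
permutation. Thus width $q+1$ is enough, and Lemma~\ref{lem:gadget} completes
the proof.
\end{proof}

\paragraph{From encodings to triangles.}
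Conversely, a graph of this kind can be read off from any narrow planar encoding
of the hard instance.

\begin{lemma}\label{lem:satlower}
Every planar \Lang{cnf} $\psi$ that encodes $\varphi_k$ has treewidth at least
$\rho(k-3)-5$.
\end{lemma}

\begin{proof}
As $\rho(k-3)\le2k-6$, we may assume that Lemma~\ref{lem:tripod} provides $X$,
$C_i$, and $W_i$. We divide the formula into three parts, select $2^{k-3}$
models, and turn them into triangles.

\emph{Three parts.} Let $J$ be the incidence graph of $\psi$, drawn in the
plane, and call the components of $J-X$ \emph{pieces}. The sets $C_1,C_2,C_3$
lie in distinct pieces, which we color $1,2,3$. Around each $x\in X$, join
consecutive neighbors of $x$ by a new edge that closely follows their edges to
$x$. The resulting multigraph $J^+$ is planar, and the neighbors of each
$x\in X$ lie in one component of $J^+-X$.

As long as an uncolored piece is adjacent in $J^+-X$ to a colored one, give it
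that color. Each color class is then connected in $J^+-X$. At most two vertices
of $X$ have neighbors of all three colors, since three would give a $K_{3,3}$
minor. Give the remaining pieces color~1. A vertex of $X$ with a neighbor in one
of them has all its neighbors in such pieces, so the bound of two still holds.

Let $V_i$ consist of the variables that have color $i$ or occur in a clause of
color $i$. Add the variables of $X$ that occur in no clause to $V_1$. The sets
$V_i$ cover all variables, $C_i\subseteq V_i$, and the sets
$X_{ij}=V_i\cap V_j$ lie in $X$. At most two variables lie in all three sets, so
\begin{equation}\label{eq:three}
|X_{12}|+|X_{13}|+|X_{23}|\le|X|+4\le\tw(\psi)+5.
\end{equation}

\emph{The models.} Give each window a type $i$ such that $V_i$ contains at least
$N/3$ of its probes, choosing type $i$ for $W_i$. The tree of windows is
connected and all three types occur. So some type, say~1, is adjacent in this
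tree to both other types. Let $W,W'$ be neighbors of types $1$ and $j$.
By~\eqref{eq:span}, each of $\spn{V_1}$ and $\spn{V_j}$ meets the
$(k-1)$-dimensional space $W\cap W'$ in codimension at most one. Hence there are
spaces of forms
\[
L_j\subseteq\spn{V_1}\cap\spn{V_j},\qquad\dim L_j=k-3\qquad(j=2,3).
\]
Their annihilators are subspaces of the hidden vectors of equal dimension, so
they have a common complement $\Sigma$. It has $2^{k-3}$ elements, and any two
of them differ both on $L_2$ and on $L_3$.

\emph{The triangles.} Take the assignments of $X_{12}$, $X_{13}$, and $X_{23}$
as the three parts of a graph. For each $\sigma\in\Sigma$, add the triangle
$\Delta_\sigma$ formed by the three restrictions of $g_\sigma$. Consider any
triangle of this graph. For each $i$, let $\sigma_i\in\Sigma$ be any vector such
that $\Delta_{\sigma_i}$ contains its edge between the two parts with index $i$.

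The assignments $g_{\sigma_i}|_{V_i}$ agree on their overlaps, and the $i$-th
satisfies all clauses of color $i$. They combine to a model of $\psi$, whose
hidden vector agrees with $\sigma_i$ on $\spn{V_i}$. So $\sigma_1$ and
$\sigma_j$ agree on $L_j$, which forces $\sigma_1=\sigma_2=\sigma_3$. It follows
that the triangles $\Delta_\sigma$ are edge-disjoint and that there are no
others. By~\eqref{eq:three}, $\rho(k-3)\le\tw(\psi)+5$.
\end{proof}

Since $\tw(\varphi_{k-1})\le k$, Lemmas~\ref{lem:rho} and~\ref{lem:satlower}
give $\ov_{\mathrm{sat}}(k)\ge\rho(k-4)-5\ge\rho(k)-17$ for $k\ge4$. Together
with Lemma~\ref{lem:satupper}, this proves Theorem~\ref{thm:sat}.

\section{Conclusion and Future Research}\label{sec:conclusion}

Encodings onto a hardware family can preserve the treewidth of all Hamiltonians
up to an additive constant exactly if the family contains all graphs as minors.
Every other family that can encode all Hamiltonians loses the same factor of
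$3/2$. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case treewidth of the best encoding of an input of primal
treewidth $k$. Each finite entry is both an upper and a lower bound.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Input & Target & Treewidth\\
\midrule
\Lang{qubo} & hardware with all minors & $k\pm O(1)$\\
\Lang{qubo} & minor-free hardware of unbounded treewidth & $3k/2\pm O(1)$\\
\Lang{qubo} & hardware of bounded treewidth & $\infty$ for large $k$\\
\Lang{cnf} & planar \Lang{cnf} & $\rho(k)\pm O(1)$\\
\bottomrule
\end{tabular}
\end{table}

Physical couplers have limited precision. Corollary~\ref{cor:weights} keeps the
factor $3/2$ with polynomial weights, while Theorem~\ref{thm:sat} shows that
hard constraints alone cannot reach an additive constant.

\begin{openproblem}
Does every Hamiltonian of treewidth $k$ have a planar encoding of treewidth
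$\frac32k+O(1)$ with polynomial size and polynomial weight growth?
\end{openproblem}

Our inputs are measured by their primal treewidth. The reductions
of~\cite{BGH} also start from the incidence treewidth. There, three subtrees
must agree on which of them satisfies each shared clause, which is a different
task from copying.

\begin{openproblem}
What is the least $c$ such that the cost function of every \Lang{maxsat}
instance of incidence treewidth $k$ with finite weights has an exact planar
\Lang{qubo} encoding of treewidth $(c+o(1))k$?
\end{openproblem}

\end{document}
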